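# GLOBAL MINIMAX TREND COEFFICIENT ESTIMATION FOR SLOWLY MIXING DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary one-dimensional diffusion with unit diffusion coefficient is observed continuously on $[0,T]$. Its invariant density $f$ ranges over a whole Sobolev ball of integer order $k+1\ge2$. The only other restriction is that a relaxation time, comparable to the inverse spectral gap, is at most $\tau_T$, where $\tau_T\to\infty$ and $\tau_T=o(T)$. We find the order of the minimax $L^2$ risks for $f'$ and for the trend (with weight $f^2$), and the exact range of $\tau_T$ in which Pinsker's constant survives. For the trend this range is $\tau_T=o(T^{(2k-1)/(4k+2)})$. For $f'$ and $k\ge2$ it is the smaller range $\tau_T=o(T^{1/(2k+1)})$. For $k=1$ we find the exact asymptotics of the trend risk for every such $\tau_T$. They involve a second constant, coming from a Nash-type inequality.

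*Mathematics Subject Classification.* 62M05, 62G07, 62G20.

*Key words and phrases.* Ergodic diffusion, invariant density, trend estimation, metastability, local time, Pinsker's constant.

## 1. INTRODUCTION

Let $X^T=\{X_t,\ 0\le t\le T\}$ be a stationary solution of
$$dX_t=S(X_t)\,dt+dW_t ,\tag{1}$$
where the trend coefficient $S$ is unknown. It is related to the invariant density $f$ by $S=f'/(2f)$. Fix an integer $k\ge1$ and $R>0$, write $\|\cdot\|$ for the $L^2(\mathbb R)$ norm, and put
$$\Sigma=\Big\{S=\frac{f'}{2f}\ \Big|\ f>0,\ \int f=1,\ \|f^{(k+1)}\|^2\le4R\Big\}.$$
For each $S\in\Sigma$ the process (1) is ergodic and reversible.

Dalalyan and Kutoyants [3] studied the risks
$$\tilde R_T(\bar\vartheta,S)=\mathbf E_S\int(\bar\vartheta-f')^2,\qquad R_T(\bar S,S)=\mathbf E_S\int(\bar S-S)^2f^2 .$$
Their parameter set is a Sobolev ball centered at a fixed trend, intersected with a shrinking uniform neighborhood of that trend. They proved that the two minimax risks are equivalent to $4P(k,R)\varphi_T$ and $P(k,R)\varphi_T$, where
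$$\varphi_T=T^{-\frac{2k}{2k+1}},\qquad P(k,R)=(2k+1)\Big(\frac{k}{\pi(k+1)(2k+1)}\Big)^{\frac{2k}{2k+1}}R^{\frac1{2k+1}}$$
and $P(k,R)$ is Pinsker's constant [12]. The result for the trend is deduced there from the result for $f'$.

The constant does not depend on the center, so it carries no trace of the speed of mixing. This suggests a question. *If the neighborhood is removed, how slowly may the process mix before the constant is lost, and do the two problems lose it together?*

Let $F$ be the invariant distribution function and $m$ its median. Define
$$p(x)=\min\{F(x),1-F(x)\},\qquad \sigma(x)=2\Big|\int_m^x\frac{dy}{f(y)}\Big|,\qquad \tau(S)=\sup_x p(x)\sigma(x).$$
Here $\sigma(x)$ is the mean time of a round trip between $m$ and $x$. We call $\tau(S)$ the relaxation time. By Muckenhoupt's criterion [11], the spectral gap $\gamma$ satisfies $\tau(S)/2\le1/\gamma\le4\tau(S)$.

Let $\tilde r_T$ and $r_T$ be the minimax values of $\tilde R_T$ and $R_T$ over $\Sigma(\tau)=\{S\in\Sigma:\tau(S)\le\tau\}$, and put
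$$N=T/\tau,\qquad a=\frac{2k}{2k+3}.$$
Suppose that $\tau=\tau_T\to\infty$ and $N\to\infty$. We prove the following.

| Target | Order of the minimax risk | Pinsker's constant holds if and only if |
|---|---|---|
| $S$ | $\varphi_T+N^{-2a}$ | $\tau=o(T^{(2k-1)/(4k+2)})$ |
| $f'$, $k\ge2$ | $\varphi_T+N^{-1}$ | $\tau=o(T^{1/(2k+1)})$ |
| $f'$, $k=1$ | $\varphi_T+N^{-4/5}$ | $\tau=o(T^{1/6})$ |

Thus, for $k\ge2$, there is a polynomial range of $\tau$ in which the trend is estimated with Pinsker's constant, although $f'$ cannot even be estimated at the rate $\varphi_T$. The trend estimator that achieves this does not use $\tau$.

For $k=1$ we prove, under the same assumptions on $\tau$, that
$$r_T\sim\mathcal R_T:=\max_{0\le E\le R}\big\{P(k,R-E)\varphi_T+Q(k,E)N^{-2a}\big\},\tag{2}$$
where
$$Q(k,E)=\kappa_k\Big(\frac{a^2\Lambda}2\Big)^aE^{1-a},\qquad \Lambda=\max_{u>0}\frac{u^2}{e^u-1}\approx0.648,$$
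and $\kappa_k$ is the best constant in the Nash-type inequality
$$\|g'\|^2\le\kappa_k\Big(\int g\Big)^{2a}\|g^{(k+1)}\|^{2-2a},\qquad 0\le g\in C_c^\infty(\mathbb R).\tag{3}$$
For $k\ge2$ we show that $\mathcal R_T$ is an asymptotic lower bound of the right order.

Two effects lie behind these results. Call a bump of $f$ that lies behind a region of very small density a *well*. A well of mass $1/N$ can be missed by the path with probability bounded away from zero, and it can carry an amount $N^{-2a}$ of $\int f'^2$. This affects both problems. In addition, the masses of the visited wells can be uncertain by an amount $N^{-1/2}$. This affects $f'$, but it cancels in $f'/f$.

The closest earlier results are [3], the global result for $f'$ in [4], and the adaptive version of [3] due to Dalalyan [2]. Other losses are treated in [1] and [5]. In these works the conditions on the class keep the mixing uniformly fast as $T\to\infty$. Pointwise estimation without ergodicity is studied in [9] and [13]. It is known in other settings that mixing may be absent from the leading term of a regression risk [16], and that $f'/f$ is insensitive to the weights of separated modes [14]. Our lower bounds use the van Trees method as in [3]. Our upper bounds use the forward and backward martingales of Lyons and Zheng [10].

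Sections 2 and 3 treat the derivative and the trend. Section 4 contains some remarks, and the auxiliary lemmas are proved in the Appendix.

## 2. ESTIMATION OF THE DERIVATIVE OF THE INVARIANT DENSITY

### 2.1. Conditions

The lower bounds require
$$\tau=\tau_T\to\infty,\qquad N=T/\tau_T\to\infty .\tag{A}$$
Constants $C,c>0$ may depend on $k$, $R$ and fixed auxiliary choices, but not on $S$, $T$ or $\tau$.

We denote by $L$ the local time estimator, that is, the continuous density of the measure $T^{-1}\int_0^T\delta_{X_t}dt$. We put
$$Z=L/f,\qquad \hat F(x)=\int_{-\infty}^xL,\qquad \hat p=\min(\hat F,1-\hat F).$$
By stationarity, $\mathbf EZ(x)=1$.

### 2.2. Lower Bound

**Theorem 1.** *Assume (A). For each $E\in(0,R)$,*
$$\tilde r_T\ge(4-o(1))\big[P(k,R-E)\varphi_T+Q(k,E)N^{-2a}\big].\tag{4}$$
*There are also $c_1,E_1>0$, depending only on $k$ and $R$, such that for each $E\in(0,E_1)$,*
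$$\tilde r_T\ge(1-o(1))\big[4(1-E)P(k,R-E)\varphi_T+c_1E^aN^{-1}\big].\tag{5}$$

*Proof.* We use independent priors on a central plateau and on some remote wells. The losses on these disjoint regions add up.

*Step 1: the densities.* Fix $R'\in(0,R-E)$ and a small $\varepsilon>0$. Take a smooth, even, unimodal probability density $\phi$ with $\{\phi>0\}=(-D,D)$, which is constant on an interval $\Pi$ of mass at least $1-\varepsilon$. After a dilation we may assume $\|\phi^{(k+1)}\|\le\varepsilon$. We consider
$$f=c_0\phi+\mu w+G .$$
Here:

- $G\ge0$ is a smooth sum of wells outside $[-D,D]$, with mass at most $1/4$ and $\|G^{(k+1)}\|^2=4E$;
- $w>0$ is smooth, equals one on a fixed interval containing $[-D,D]$ and the wells, and equals $e^{-|x|}$ for large $|x|$;
- $\mu\to0$, and $c_0$ normalizes the mass.

The median stays in a compact subset of $(-D,D)$, and $\mu\sigma(\pm D)\to0$ by dominated convergence.

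For $0\le x<D$ we have $\int_x^\infty\phi\le D\phi(x)$ and $\int_0^x1/\phi\le D/\phi(x)$. The product $\int_x^\infty w\cdot\int_0^x1/w$ is bounded as well, and the same holds on the negative side. Let $\bar G(x)$ be the mass of $G$ beyond $x$, as seen from $m$. It follows that, for $d\ge0$ in the region where $w=1$,
$$\tau(S)\le C+\sup_x\bar G(x)\sigma(x),\qquad \sigma(\pm(D+d))\le\frac{2d+o(1)}\mu .\tag{6}$$
These bounds persist if $f$ is multiplied by $1+o(1)$ on $\Pi$ without a change of mass.

*Step 2: the plateau.* On $\Pi$ the density $f$ is constant. In both constructions below this constant tends to a limit $H$. Put $\varkappa=H|\Pi|$ and define $\alpha$ by
$$\frac{\varkappa k\,\alpha^{2k+1}}{\pi T(k+1)(2k+1)}=R'.$$
Let $e_j$ be the elements of the real trigonometric basis of $L^2(\Pi)$ with frequencies $\omega_j\in[\varepsilon\alpha,(1-\varepsilon)\alpha]$. There are $|\Pi|/\pi$ of them per unit of frequency. Take a smooth function $0\le\zeta\le1$, supported inside $\Pi$, with average at least $1-\varepsilon$. Set
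$$\psi_j=-\omega_j^{-2}(\zeta e_j)',\qquad \psi_\theta=\sum_j\theta_j\psi_j,\qquad f_\theta=f\,(1+2\psi_\theta).$$
Then $\int f_\theta=1$, and $\psi_j'=\zeta e_j+O(1/\alpha)$ uniformly.

Let the $\theta_j$ be independent and centered, with variances
$$s_j^2=\frac{(\alpha/\omega_j)^k-1}{TH}.$$
Choose their smooth densities so that $|\theta_j|\le Cs_j$ and the Fisher informations are at most $(1+\varepsilon)s_j^{-2}$. Then
$$\sup|\psi_\theta|\le CT^{-1/2},\qquad\|\psi_\theta'\|^2\le C\varphi_T,\qquad \|\psi_\theta^{(k+1)}\|^2\le(1+o(1))\sum_j\omega_j^{2k}\theta_j^2 ,\tag{7}$$
where the last bound comes from Leibniz' rule.

A Riemann sum gives $H^2\sum\omega_j^{2k}s_j^2\le R'+o(1)$. For small $\varepsilon$, Chebyshev's inequality therefore shows that $\|f_\theta^{(k+1)}\|^2\le4R$ on a set $\Gamma$ of values of $\theta$ whose prior probability tends to one.

On $\Pi$ the trend is $S_\theta=\psi_\theta'/(1+2\psi_\theta)$. The Fisher information of $X^T$ about $\theta_j$ is
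$$T\int(\partial_jS_\theta)^2f_\theta+\int\frac{(\partial_jf_\theta)^2}{f_\theta}\le(1+o(1))TH .$$
The functional $\int\psi_\theta'e_j$ has slope at least $1-\varepsilon-o(1)$ in $\theta_j$. By the van Trees inequality [6], its Bayes risk is at least the squared slope divided by the sum of the mean Fisher information and the prior information. Bessel's inequality now gives, for every estimator $\bar\psi$ of $\psi_\theta'$ and all large $T$,
$$H^2\,\mathbb E\int_\Pi(\bar\psi-\psi_\theta')^2\ge(1-O(\varepsilon))\frac HT\sum_j\Big(1-\frac{\omega_j^k}{\alpha^k}\Big)\ge(1-O(\varepsilon))\,\varkappa P(k,R')\varphi_T .\tag{8}$$
Here $\mathbb E$ includes the prior. By (7) we may project $\bar\psi$ onto a ball of radius $C\varphi_T^{1/2}$, so restricting (8) to $\Gamma$ costs only $o(\varphi_T)$. Since $f_\theta'=(2H+o(1))\psi_\theta'$ on $\Pi$, the plateau contributes four times the bound (8), whatever the wells are.

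*Step 3: wells that are missed.* Let $\mu=2/T$ and $\ell=N^{-2/(2k+3)}$. Let $q/a$ be the point where the maximum defining $\Lambda$ is attained. Fix $J$. For $1\le|j|\le J$, choose $E_j$ proportional to $e^{-|j|q/a}$, with $\sum E_j=E$.

By rescaling a near-extremal function of (3), we obtain functions $g_j\ge0$, supported within $O(\ell)$ of the origin, such that
$$\int g_j=\frac qN,\qquad\|g_j^{(k+1)}\|^2=4E_j,\qquad\|g_j'\|^2\ge(1-\varepsilon)\kappa_k\Big(\frac qN\Big)^{2a}(4E_j)^{1-a}.$$
Put $d_j=(1-\varepsilon)/(|j|q)$, and center the $j$th well at $\operatorname{sgn}(j)(D+d_j)+y_j$. The shifts $y_j$ are independent. They have a smooth density $\lambda$ on $[-\sqrt\ell,\sqrt\ell]$ with Fisher information $I=C/\ell$.

The $j$th well thus stays in a fixed interval $\Delta_j$ of length $4\sqrt\ell$, on which $\sigma=T(d_j+o(1))$. By (6),
$$\tau(S)\le C+\max_j\frac{|j|q}N\,T(d_j+o(1))\le\tau$$
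for large $T$.

Condition on $\theta\in\Gamma$ and on all shifts except $y_j$. Consider the event that the path stays on the median's side of $\Delta_j$. By Lemma 4 its probability is $e^{-1/d_j}+o(1)$. The law of the path restricted to this event does not depend on $y_j$.

On this event the Bayes loss over $\Delta_j$ is therefore at least
$$\|g_j'\|^2-\|g_j*\lambda'\|^2\ge\|g_j'\|^2-I\|g_j\|^2=(1-o(1))\|g_j'\|^2 .$$
The wells contribute at least $(1-o(1))\sum_je^{-1/d_j}\|g_j'\|^2$ in total. As $\varepsilon\to0$ and $J\to\infty$, the coefficient of $N^{-2a}$ in this bound tends to
$$\kappa_k(4E)^{1-a}\Big(\frac{2q^2}{e^{q/a}-1}\Big)^a=4Q(k,E).$$
Here $\varkappa\ge1-\varepsilon$. Adding the contribution of the plateau and letting $R'\uparrow R-E$ proves (4).

*Step 4: a well of uncertain mass.* Now let $G$ be a single rescaled copy of a fixed bump, with mass $E$. Its width is of order $E^{1/(2k+3)}$, so for small $E$ it fits in $[D+2,D+3]$. Moreover $\|G'\|^2\ge cE^{1+a}$. Take $\mu=8E/\tau$. Then (6) gives $\tau(S)\le C+(3/4+o(1))\tau$.

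Let $\chi$ increase smoothly from $0$ to $1$ on $[D,D+1]$. Compare $f_\theta$ with the density proportional to $f_\theta e^{s\chi}$, where $s=c(NE)^{-1/2}\to0$. For $\theta\in\Gamma$ and large $T$, both trends belong to $\Sigma(\tau)$.

The Kullback–Leibler divergence between the two path laws is at most $Cs^2(T\mu+1)$, which is below $1/2$ if $c$ is small. On the well, the two derivatives differ by at least $sG'/2$ in absolute value. Le Cam's two-point bound gives a Bayes loss of at least $cs^2\|G'\|^2\ge c_1E^a/N$. The constants in this paragraph depend only on the fixed bump and on $\chi$. Since now $\varkappa\ge(1-\varepsilon)(1-E)$, we obtain (5). □

### 2.3. Asymptotically Efficient Estimator

Put $\beta_k=2k^2/(\pi(k+1)(2k+1))$. Then
$$\min_{h>0}\Big(Rh^{2k}+\frac{\beta_k}{Th}\Big)=P(k,R)\varphi_T ,$$
and we denote the minimizer by $h_T$. For each $\varepsilon>0$ there is a kernel $K\in C_c^\infty$, supported in some interval $[-A,A]$, such that
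$$|1-\hat K(\omega)|^2\le(1+\varepsilon)\omega^{2k},\qquad\|K\|^2\le(1+\varepsilon)\beta_k .$$
To construct it, set the filter $(1-|\omega|^k)_+$ equal to one near the origin and mollify it. Then approximate its inverse Fourier transform in $L^2\cap L^1(|x|^kdx)$ by a compactly supported smooth function with the same moments of order less than $k$.

Write $K_b=b^{-1}K(\cdot/b)$, let $K_b'$ be the derivative of $K_b$, and put $D_b=K_b*f'-f'$. By Taylor's formula, $D_b$ is the convolution of $f^{(k+1)}$ with a function supported in $[-Ab,Ab]$. Parseval's identity then gives, for every interval $B$,
$$\int_BD_b^2\le(1+\varepsilon)b^{2k}\int_{B+[-Ab,Ab]}(f^{(k+1)})^2 .\tag{9}$$

**Theorem 2.** *For each $\varepsilon>0$ there are $K$ and $C$ such that, whenever $N\ge4$, the estimator $\hat\vartheta=K_h'*L$ with $h=\max(h_T,N^{-2/(2k+3)})$ satisfies*
$$\sup_{S\in\Sigma(\tau)}\tilde R_T(\hat\vartheta,S)\le(4P(k,R)+\varepsilon)\varphi_T+CN^{-\min(1,2a)} .$$

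*Proof.* By (9), the integrated squared bias is at most $4(1+\varepsilon)R(h_T^{2k}+N^{-2a})$.

Put $\chi=\min\{1,(Np-1)_+\}$ and $V_x(z)=K_h(x-z)\chi(z)f(z)$. The centered part of the estimator is
$$K_h'*(L-f)(x)=-\int ZV_x'+K_h*\big[(\chi f)'(Z-1)\big](x)+K_h'*\big[(1-\chi)(L-f)\big](x).$$
We bound the expected squared norm of each term.

For the first term, Lemma 2 gives the bound $4\|K\|^2/(Th)$.

For the second term, use $\operatorname{Var}Z\le C/(Np)$ from Lemma 4, together with $|\chi'|\le Nf\mathbf 1_{\{1\le Np\le2\}}$. This gives the bound
$$C\int_{Np\ge1}\frac{f'^2}{Np}+CN^2\int_{Np\le2}f^4 .$$
By Lemma 1(a), the last term is at most $CN^{-2a}$. Splitting the first integral according to the dyadic size $q\ge1/N$ of $p$ bounds it by $CN^{-1}\sum_qq^{2a-1}\le CN^{-\min(1,2a)}$.

For the third term, Young's inequality and Lemma 4 give
$$\|K_h'\|^2\,\mathbf E\Big(\int_{Np\le2}(L+f)\Big)^2\le Ch^{-3}N^{-2}\le CN^{-2a}.$$

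Combine the terms by $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$, and rename $\varepsilon$. □

**Corollary 1.** *Under (A), $\tilde r_T\asymp\varphi_T+N^{-\min(1,2a)}$. Moreover, $\tilde r_T\sim4P(k,R)\varphi_T$ if and only if $N^{-\min(1,2a)}=o(\varphi_T)$.*

*Proof.* The order follows from Theorems 1 and 2. So does the sufficiency of the condition, on letting $E,\varepsilon\to0$.

If the condition fails, then $N^{-\min(1,2a)}\ge c\varphi_T$ along a sequence. Use (4) if $k=1$ and (5) if $k\ge2$. The first term loses $O(E)\varphi_T$, while the second gains $cE^{1-a}\varphi_T$ or $cE^a\varphi_T$. For small $E$ the gain is larger. □

## 3. TREND COEFFICIENT ESTIMATION

### 3.1. Lower Bound

**Theorem 3.** *Under (A), $r_T\ge(1-o(1))\mathcal R_T$ for every $k\ge1$.*

*Proof.* We use the prior of Steps 1–3 in the proof of Theorem 1. On $\Pi$ we have $f_\theta=H+o(1)$. By (7), also $\int_\Pi(S_\theta-\psi_\theta')^2=o(\varphi_T)$. The plateau therefore contributes the bound (8).

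On $\Delta_j$ the density is $f=\mu+g_j(\cdot-y)$, after a translation. Let $\langle\cdot\rangle$ denote the average over $y$ with density $\lambda$. At each point,
$$\min_z\big\langle(z-S)^2f^2\big\rangle=\frac14\Big(\langle f'^2\rangle-\frac{\langle ff'\rangle^2}{\langle f^2\rangle}\Big).$$
Integration by parts in $y$ gives $2\langle ff'\rangle=\langle(f^2-\mu^2)\lambda'/\lambda\rangle$. By the Cauchy–Schwarz inequality,
$$\int_{\Delta_j}\frac{\langle ff'\rangle^2}{\langle f^2\rangle}\le\frac I4\Big(\|g_j\|^2+\frac{2\mu q}N\Big)=o(\|g_j'\|^2).$$
A missed well thus costs $(1-o(1))\|g_j'\|^2/4$.

This proves that $r_T$ is at least one quarter of the right side of (4), for each $E\in(0,R)$. Since $P$ and $Q$ are continuous, we may maximize over $E$. □

### 3.2. Asymptotically Efficient Estimator

We divide the derivative of the smoothed local time by the local time itself. The bandwidth is reduced near bottlenecks and in the tails.

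Fix $h_0>0$ and $\eta\in(0,1/8]$, and put $h=h_0T^{-1/(2k+1)}$ and $\delta=\log^{-3}T$. Let $\mathcal B$ consist of $h$ and of those numbers $2^{-i}\eta h$, $i\ge0$, that are at least $1/T$.

For a given $x$, write $I_b=[x-Ab,x+Ab]$. A function $g$ is *$\eta$-flat* on $I_b$ if $|g(y)-g(x)|\le\eta g(x)$ for all $y\in I_b$. Call $b\in\mathcal B$ *admissible* if $L$ is $\eta$-flat on $I_b$. For $b=h$ we also require $\hat p(x)\ge\delta$.

If $L(x)\ge h\log^2T/T$ and some bandwidth is admissible, take the largest admissible $b$ and set
$$\hat S(x)=\frac{(K_b'*L)(x)}{2L(x)} .$$
Otherwise set $\hat S(x)=0$. The expected loss of $\hat S$ on the unvisited part of the line is
$$U_T(S)=\frac14\int f'(x)^2\,\mathbf P_S\{L(x)=0\}\,dx .$$

**Theorem 4.** *Given $h_0,\varepsilon>0$, one can choose $K$, $\eta$, $C$ and $T_0$ so that, for all $T\ge T_0$ and all $S\in\Sigma$,*
$$R_T(\hat S,S)\le U_T(S)+C\varphi_T\log^2T .\tag{10}$$
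*If in addition $T/\tau(S)\ge\log^8T$, then*
$$R_T(\hat S,S)\le U_T(S)+\frac{h^{2k}}4\int_{p\ge\delta/4}(f^{(k+1)})^2+\frac{\beta_k}{Th}+\varepsilon\varphi_T .\tag{11}$$

*Proof.* We refer to the assumption of (11) as the mixing case. Put $v(x)=\mathbf P\{L(x)>0\}$ and $r=T^{-1/(4k+4)}$. Let $\mathcal M_r$ be the maximal operator defined in the Appendix. Lemmas 1 and 3 give
$$\int v\,\mathcal M_rf'\le\frac Cr,\qquad\int v\,\frac{f'^2}f\le\frac C{r^2}.\tag{12}$$
Note that $\log^2T/(Tr^2)=o(\varphi_T)$.

*Step 1: a good event.* Fix $x$. Let $J_b$ be the largest subinterval of $I_b$ that contains $x$ and on which $f(x)/2\le f\le2f(x)$.

Let $\Omega_x$ be the event that inequality (18) of Lemma 2 holds with $u=6\log T$, for all the intervals $J_b$ and all dyadic $\theta\in[T^{-2},1]$. In the mixing case we also require that $|\hat F(x)-F(x)|\le\delta/2$ and, if $p(x)\ge\delta/2$, that $|Z(x)-1|\le\eta$.

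By Lemmas 2 and 4, $\mathbf P(\Omega_x^c)\le T^{-5}$ for large $T$. Flatness implies $|\hat S|\le CT$, so the events $\Omega_x^c$ contribute $O(T^{-3})$ to the risk. From now on we work on $\Omega_x$.

Suppose that $L(x)\ge h\log^2T/T$. Then
$$\rho_b^2:=\frac{b\log T}{TL(x)}\le\frac1{\log T}.$$
We have $\int_{J_b}1/f\le4Ab/f(x)$. Taking $\theta\asymp\rho_b+T^{-2}$ in (18) gives
$$\operatorname{osc}_{J_b}Z\le C(\rho_b+T^{-2})Z(x)=o(1)Z(x).\tag{13}$$
Since $L=fZ$, two facts follow for large $T$.

1. If $L$ is $\eta$-flat on $I_b$, then $f$ is $2\eta$-flat on $J_b$. By the definition of $J_b$, this forces $J_b=I_b$.
2. If $f$ is $\eta/2$-flat on $I_b$, then $L$ is $\eta$-flat on $I_b$.

*Step 2: visited points where the estimate is set to zero.* By Lemma 3, the event $0<L(x)<h\log^2T/T$ has probability at most $4v(x)/(Tf(x))$ for large $T$.

Suppose instead that $L(x)$ is above this threshold but no bandwidth is admissible. By fact 2, $f$ is not $\eta/2$-flat at the smallest bandwidth, which is at most $2/T$. Since $f'$ is bounded, $f(x)\le C/T$. This event therefore has probability at most $v(x)\le Cv(x)/(Tf(x))$.

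By (12), the two events together contribute at most $C/(Tr^2)=o(\varphi_T)$.

*Step 3: the error at a selected bandwidth.* If $b$ is selected, then
$$2f(x)\big(\hat S(x)-S(x)\big)=D_b(x)+\frac{\xi_b}{Z(x)},\qquad \xi_b=\int K_b'(x-y)f(y)\big(Z(y)-Z(x)\big)dy .$$
Thus the random factor $Z(x)$ does not multiply the signal. By fact 1 and (13),
$$\frac{\xi_b^2}{Z(x)^2}\le\frac{Cf(x)\log T}{Tb\,Z(x)}+\frac{Cf(x)^2}{T^2}.\tag{14}$$
The last term is negligible after integration. Since $f$ is bounded, selection implies $Z(x)\ge T^{-2}$. Lemma 3, summed over dyadic levels, gives
$$\mathbf E\big[Z(x)^{-1};\,Z(x)\ge T^{-2}\big]\le Cv(x)\log T .\tag{15}$$

By (9), the bias terms with $b<h$ contribute at most $2\sum_{b\le\eta h}\|D_b\|^2\le C'(\eta h)^{2k}$, where $C'$ does not depend on $\eta$.

If $b<h$ is selected, the next larger bandwidth $b'\le b/\eta$ was rejected. There are two possible reasons.

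The first is that $L$ is not $\eta$-flat on $I_{b'}$. Then fact 2 gives $\eta f(x)/2\le\int_{I_{b'}}|f'|$, and hence $f(x)/b\le C\mathcal M_rf'(x)$. By (12), (14) and (15), the noise in this case contributes at most $C\log^2T/(Tr)=o(\varphi_T)$.

The second is that $b=\eta h$ and $\hat p(x)<\delta$. By (14) and (15), the noise then contributes at most $Cf(x)\log^2T/(Th)$ at $x$. The integral of this bound is $O(\varphi_T\log^2T)$. In the mixing case it arises only where $p(x)\le2\delta$, so it contributes $O(\delta\varphi_T\log^2T)=o(\varphi_T)$.

Finally, by (9), (14) and (15), the choice $b=h$ always contributes $O(\varphi_T\log^2T)$. This proves (10).

*Step 4: the bandwidth $h$ in the mixing case.* This bandwidth can be selected only at points $x$ where $p(x)\ge\delta/2$ and $f$ is $2\eta$-flat on $I_h$. At such a point $|Z(x)-1|\le\eta$, so
$$\big(D_h+\xi_h/Z(x)\big)^2\le(1+\eta)(D_h+\xi_h)^2+5\eta\,\xi_h^2 .$$
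We bound the unrestricted expectation of the right side.

We have $\xi_h=\int Z\,d\nu$, where
$$\nu(dy)=K_h'(x-y)f(y)\,dy-(K_h'*f)(x)\,\delta_x(dy).$$
This measure has mass zero, so $\mathbf E\xi_h=0$. The function $V(z)=\nu((z,\infty))$ vanishes outside $I_h$. By the flatness of $f$, it differs from $f(x)K_h(x-z)$ by at most $2\eta f(x)h^{-1}\int|K'|$. Lemma 2 gives
$$\mathbf E\xi_h^2\le\frac{4f(x)}{Th}\big(\|K\|^2+C_K\eta\big),$$
where $C_K$ depends only on $K$.

Integrate over $x$, and apply (9) with $B=\{p\ge\delta/2\}$. Since $f$ is bounded, $B+[-Ah,Ah]\subset\{p\ge\delta/4\}$ for large $T$. Choosing first $K$, then $\eta$, and then $T_0$, we obtain (11). □

**Corollary 2.** *For each $\varepsilon>0$, the estimator $\hat S$ with $h=h_T$ and suitable $K,\eta$ satisfies, for all large $T$ and simultaneously for all $\tau\le T$,*
$$\sup_{S\in\Sigma(\tau)}R_T(\hat S,S)\le(P(k,R)+\varepsilon)\varphi_T+CN^{-2a}.$$
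*Under (A), $r_T\asymp\varphi_T+N^{-2a}$. Moreover, $r_T\sim P(k,R)\varphi_T$ if and only if $\tau=o(T^{(2k-1)/(4k+2)})$.*

*Proof.* Lemma 4 gives $\mathbf P\{L(x)=0\}\le2e^{-cNp(x)}$. Lemma 1(a), summed over dyadic values of $Np$, then gives $U_T(S)\le CN^{-2a}$.

If $N\ge\log^8T$, apply (11). Otherwise apply (10), noting that $\varphi_T\log^2T=o(N^{-2a})$. The remaining assertions follow from Theorem 3 exactly as in Corollary 1. □

Letting $\varepsilon\to0$ slowly produces estimators that attain Pinsker's constant throughout the ranges found in Corollaries 1 and 2.

### 3.3. The Exact Risk for $k=1$

**Theorem 5.** *If $k=1$ and (A) holds, then $r_T\sim\mathcal R_T$.*

*Proof.* Here $a=2/5$. By Theorem 3, only the upper bound is needed. We first show that, for each $\varepsilon>0$, there is $M$ such that for large $T$ and all $S\in\Sigma(\tau)$,
$$U_T(S)\le(Q(1,E)+\varepsilon)N^{-4/5},\qquad\text{where}\quad B=\{Np\le M\},\quad4E=\int_Bf''^2 .\tag{16}$$

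*Reduction to separate wells.* As in Corollary 2, the complement of $B$ contributes at most $Ce^{-cM}N^{-4/5}$. Lemma 1(a) gives $\int_Bf'^2\le C(M/N)^{4/5}$. By Lemma 4 we may therefore replace $\mathbf P\{L(x)=0\}$ on $B$ by $e^{-T/\sigma(x)}$, at a cost $o(N^{-4/5})$.

Put $f_*=N^{-3/5}$ and fix a small $\rho>0$. Lemma 1(b) with $r=\infty$ and the maximal theorem give $\|f'^2/f\|\le C$. By the Cauchy–Schwarz inequality,
$$\int_{B\cap\{f\le\rho f_*\}}f'^2\le C\sqrt{\rho M}\,N^{-4/5}.$$

Let $I_j$ be the components of $\{Np<M,\ f>\rho^2f_*\}$. Put $q_j=N\int_{I_j}f$, and let $u_j$ be the value of $Np$ at the endpoint of $I_j$ nearer the median. At that endpoint $\sigma\le T/u_j$. Across $I_j$, the function $\sigma$ increases by at most
$$\frac{2M/N}{(\rho^2f_*)^{2}}=2M\rho^{-4}N^{1/5}=o(T).$$
Hence $e^{-T/\sigma}\le e^{-u_j}+o(1)$ on $I_j$, uniformly in $j$.

At most two components touch the boundary of $B$. They have $u_j=M$, so they contribute at most $(Ce^{-M}M^{4/5}+o(1))N^{-4/5}$. We discard them.

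Define $\Theta$ by $\Theta(0)=0$ and
$$\Theta'(t)=\min\Big\{1,\ \frac{\log_+\!\big(t/(\rho^2f_*)\big)}{\log(1/\rho)}\Big\}.$$
For each remaining component, put $g_j=\Theta(f)\mathbf 1_{I_j}$. This is a nonnegative $H^2$ function with compact support. It satisfies $\int g_j\le q_j/N$, and $g_j'=f'$ on $I_j\cap\{f\ge\rho f_*\}$.

Since $t\Theta''(t)\le1/\log(1/\rho)$ and $\|f'^2/f\|\le C$, we have
$$\Big(\sum_j\|g_j''\|^2\Big)^{1/2}\le\sqrt{4E}+\frac C{\log(1/\rho)} .$$

*Summation over the wells.* Inequality (3) extends to the $g_j$ by mollification. Together with Hölder's inequality it gives
$$\sum_je^{-u_j}\|g_j'\|^2\le\kappa_1N^{-2a}\Big(\sum_j\|g_j''\|^2\Big)^{1-a}\Big(\sum_jq_j^2e^{-u_j/a}\Big)^a .$$
By the definition of $\Lambda$,
$$q_j^2e^{-u_j/a}\le a^2\Lambda\big(e^{-(u_j-q_j)/a}-e^{-u_j/a}\big).$$
On each side of the median, the intervals $(u_j-q_j,u_j)$ are disjoint subsets of $(0,\infty)$. Therefore $\sum_jq_j^2e^{-u_j/a}\le2a^2\Lambda$. Taking $M$ large and then $\rho$ small proves (16).

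*Conclusion.* Passing to a subsequence, we may assume that $N^{-4/5}/\varphi_T\to z\in[0,\infty]$.

If $z=0$, use Corollary 2. If $z=\infty$, Theorem 4 shows that $R_T(\hat S,S)\le U_T(S)+o(N^{-4/5})$, and (16) applies with $E\le R$.

If $0<z<\infty$, then $N\asymp T^{5/6}$, so $B$ is disjoint from $\{p\ge\delta/4\}$. Inequalities (11) and (16) give, for every $h_0>0$,
$$\limsup\frac{r_T}{\varphi_T}\le\max_{0\le E\le R}\Big\{(R-E)h_0^2+\frac{\beta_1}{h_0}+zQ(1,E)\Big\}.$$
The expression in braces is concave in $E$ and convex in $h_0$. We may therefore interchange the infimum over $h_0$ with the maximum over $E$. The result is $\max_E\{P(1,R-E)+zQ(1,E)\}$, as required. □

## 4. CONCLUDING REMARKS

### 4.1. The Unrestricted Ball

Since $N$ may tend to infinity arbitrarily slowly in Theorem 3, no estimator of the trend is uniformly consistent over $\Sigma$. By (10), the unvisited region is the only obstruction. On the visited region, the rate $\varphi_T$ holds over all of $\Sigma$ up to a factor $\log^2T$.

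The trends used in our lower bounds equal $-\frac12\operatorname{sgn}x$ for large $|x|$. Adding the ergodicity condition of [3], namely $\limsup_{|x|\to\infty}\operatorname{sgn}(x)S(x)<0$, therefore changes none of the results.

### 4.2. Classes Defined by the Spectral Gap

The orders and thresholds in Corollaries 1 and 2 do not change when $\tau$ is multiplied by a constant. They hold as well for the classes $\{S\in\Sigma:\gamma\ge1/\tau_T\}$. The value of $Q$ is proved only for the relaxation time defined in the Introduction.

### 4.3. What Remains Open

Outside Pinsker's range we have found the exact constant only for the trend with $k=1$. For $k\ge2$ the truncation $\Theta(f)$ no longer controls the Sobolev norm, because $f''$ need not be small at a bottleneck. We do not know whether (2) holds in that case.

## 5. APPENDIX

Throughout this section $S\in\Sigma$. Define
$$\mathcal M_rg(x)=\sup_{0<s\le r}\frac1{2s}\int_{x-s}^{x+s}|g| .$$
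Part (b) of the first lemma is a form of Glaeser's inequality [7].

**Lemma 1.** *(a) For $q>0$,*
$$\int_{p\le q}f'^2\le Cq^{2a},\qquad\sup_{p\le q}f\le Cq^{\frac{2k+1}{2k+3}} .$$
*The functions $f$ and $f'$ are bounded in $L^2\cap L^\infty$, uniformly over $\Sigma$.*

*(b) For $0<r\le\infty$, we have $f'^2/f\le9(\mathcal M_rf''+f/r^2)$.*

*(c) If $0\le v\le1$, $\int v\le2\sqrt T$ and $r=T^{-1/(4k+4)}$, then $\int v\,\mathcal M_rf^{(j)}\le Cr^{-j}$ for $j=1,2$.*

*Proof.* (a) On an interval $I$ of length $s$, Taylor's formula and the equivalence of norms on polynomials of degree $k$ give
$$\sup_I|f^{(j)}|\le C\Big(s^{-j-1}\int_If+s^{k+1/2-j}\|f^{(k+1)}\|_{L^2(I)}\Big),\qquad j=0,1 .$$
The set $\{p\le q\}$ is a union of two half-lines, each of mass at most $q$. Cut them into intervals of length $s=q^{2/(2k+3)}$ and sum. Taking $q=1$ gives the uniform bounds. The same argument shows that $\kappa_k<\infty$.

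(b) For $0<s\le r$, positivity of $f$ gives
$$0<f(x\pm s)\le f(x)\pm sf'(x)+2s^2\mathcal M_rf''(x).$$
Take $s=\min\{r,(f/\mathcal M_rf'')^{1/2}\}$.

(c) Write $f=K_r*f+(f-K_r*f)$. We have
$$\mathcal M_r(K_r*f)^{(j)}(x)\le Cr^{-j-1}\int_{|y-x|\le Cr}f(y)\,dy ,$$
and the integral of this bound is $Cr^{-j}$. Parseval's identity gives $\|(f-K_r*f)^{(j)}\|\le Cr^{k+1-j}$. Finish with the maximal theorem and the Cauchy–Schwarz inequality, using $\|v\|\le\sqrt2\,r^{-k-1}$. □

**Lemma 2.** *Let $\nu$ be a finite signed measure with compact support and mass zero, and let $V(z)=\nu((z,\infty))$. Then*
$$\mathbf E\Big(\int Z\,d\nu\Big)^2\le\frac4T\int\frac{V^2}f .\tag{17}$$
*For each compact interval $J$, each $\theta>0$ and each $u\ge1$, with probability at least $1-Ce^{-u}$,*
$$\operatorname{osc}_JZ\le C\Big(\theta\max_JZ+\frac u{\theta T}\int_J\frac1f\Big).\tag{18}$$

*Proof.* Let $\Phi'=V/f$. The Itô–Tanaka formula gives
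$$\Phi(X_T)-\Phi(X_0)=M-\frac T2\int Z\,d\nu,\qquad M=\int_0^T\Phi'(X_t)\,dW_t .$$
The reversed path has the same law and the same local time. Adding the corresponding identity for it, as in [10], we obtain
$$T\int Z\,d\nu=M+M^* .$$
Each term on the right is the terminal value of a continuous martingale with quadratic variation $T\int ZV^2/f$. This proves (17).

For (18), put $s=\int_J1/f$. For each $j\ge0$, cut $J$ into $2^j$ intervals $[y,z]$ with $\int_y^z1/f=2^{-j}s$. Take $\nu=\delta_z-\delta_y$ and $\theta_j=\theta2^{j/2}/s$. The exponential martingale inequality gives
$$\mathbf P\Big\{\pm M>\frac{\theta_j}2\langle M\rangle+\frac{u+j}{\theta_j}\Big\}\le e^{-u-j},$$
and the same holds for $M^*$. Hence, outside an event of probability $4\sum_j2^je^{-u-j}\le Ce^{-u}$, all these intervals satisfy
$$|Z(z)-Z(y)|\le2^{-j/2}\Big(\theta\max_JZ+\frac{2(u+j)s}{\theta T}\Big).$$
Sum along dyadic chains and use the continuity of $Z$. □

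**Lemma 3.** *The function $v(x)=\mathbf P\{L(x)>0\}$ satisfies*
$$\int v\le2\sqrt T,\qquad\mathbf P\{0<Z(x)\le z\}\le4z\,v(x)\quad(z>0).$$

*Proof.* Let $W^*$ be the Wiener process driving the reversed path. Then
$$2(X_t-X_0)=W_t-W_T^*+W_{T-t}^* .$$
The mean range of $X^T$ is therefore at most that of a Wiener process, which is $\sqrt{8T/\pi}$. This proves the first bound.

Let $l_t$ be the local time at $x$, normalized so that $l_T=TZ(x)$. Starting from $x$, its inverse is a subordinator. Since $l_t/t\to1$ by the ergodic theorem, this subordinator has mean $y$ at level $y$. Therefore
$$\int_0^\infty\mathbf P_x\{l_t\le y\}\,dt=y,\qquad\mathbf P_x\{l_{T/2}\le y\}\le\frac{2y}T .$$
Let $\zeta$ be the hitting time of $x$. By stationarity, $\mathbf P\{s<\zeta\le s+d\}$ is nonincreasing in $s$. Hence $\zeta$ has a density at most $2v(x)/T$ on $[T/2,T]$.

Apply the strong Markov property at $\zeta$, treating $\zeta\le T/2$ and $\zeta>T/2$ separately. This gives $\mathbf P\{0<l_T\le y\}\le4y\,v(x)/T$. Take $y=zT$. □

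The concentration bounds in the last lemma are obtained by the method of [8] and [15].

**Lemma 4.** *Let $S\in\Sigma(\tau)$ and $0<s\le1$. Then*
$$\mathbf P\{|Z(x)-1|\ge s\}\le2e^{-cs^2Np(x)},\qquad\operatorname{Var}Z(x)\le\frac C{Np(x)},$$
$$\mathbf P\{|\hat F(x)-F(x)|\ge s\}\le2e^{-cs^2N},\qquad\operatorname{Var}\hat F(x)\le\frac{Cp(x)}N .$$
*As $N\to\infty$, we have $\mathbf P\{L(x)=0\}=e^{-T/\sigma(x)}+o(1)$, uniformly in $x$ and $S$.*

*Proof.* Write $\mathcal E(g)=\frac12\int g'^2f$. Muckenhoupt's inequality [11] states that
$$\int(g-g(m))^2f\le4\tau\,\mathcal E(g).$$
Thus the spectral gap is at least $1/(4\tau)$, which gives the bound on $\operatorname{Var}\hat F$.

For bounded $V$, the Feynman–Kac formula and the spectral theorem give (see [15])
$$\log\mathbf E\exp\int_0^TV(X_t)\,dt\le T\sup_{\int g^2f=1}\Big\{\int Vg^2f-\mathcal E(g)\Big\}.$$
For such $g$, put $\bar g=\int gf$ and $g_0=g-\bar g$. Then
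$$g^2-1=2\bar gg_0+g_0^2-\int g_0^2f .$$
We have $\int g_0^2f\le4\tau\mathcal E(g)$ and $(g(x)-g(m))^2\le\sigma(x)\mathcal E(g)$. Together with Muckenhoupt's inequality, the latter gives $g_0(x)^2\le C\tau\mathcal E(g)/p(x)$.

It follows that $|g(x)^2-1|$ is at most $2\sqrt{B\mathcal E(g)}+B\mathcal E(g)$ with $B=C\tau/p(x)$. The quantity $|\int_{-\infty}^x(g^2-1)f|$ satisfies the same bound with $B=4\tau$.

Let $Y$ be $Z(x)-1$ or $\hat F(x)-F(x)$, with the corresponding $B$. For $|\theta|\le1/(2B)$ we obtain
$$\mathbf Ee^{\theta TY}\le e^{2TB\theta^2}.$$
In the first case we approximate $Z(x)$ by its averages over small intervals and use Fatou's lemma. The tail bounds follow by taking $\theta=\pm s/(4B)$. The bound on $\operatorname{Var}Z(x)$ follows by letting $\theta\to0$.

For the last assertion, let $l_t$ be the normalized local time at $m$. Let $\zeta$ be its value at the first visit to $x$ that follows the first visit to $m$. This variable is exponential by the strong Markov property. Its mean is $\sigma(x)$, by the Itô–Tanaka formula.

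The point $x$ is visited if $l_T>\zeta$. It is not visited if $l_T<\zeta$, unless it is reached before $m$. Since $l_T/T=Z(m)\to1$ in probability, uniformly over $\Sigma(\tau)$, the upper estimate follows.

For the lower estimate it suffices to consider $\sigma(x)\ge\eta T$, with $\eta>0$ fixed and small. The probability of reaching $x$ before $m$ is then at most
$$\mathbf E\min\Big\{1,\frac{\sigma(X_0)}{\sigma(x)}\Big\}\le\eta+\mathbf P\{\sigma(X_0)>\eta^2T\}\le\eta+\frac2{\eta^2N}.$$
Let $N\to\infty$ and then $\eta\to0$. □
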